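# Optimal High-Dimensional Quadratic Discriminant Analysis with a Growing Number of Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of quadratic discriminant analysis (QDA) under the spiked covariance model compute the mean and variance of a prescribed family of statistics and then maximize a Fisher ratio. They require a fixed number of spikes, all above the spectral threshold. In this work, we determine the misclassification rate of the best possible classifier. The spikes may be positive or negative, may lie below the threshold, and may span any number $d=o(p)$ of the $p$ dimensions. We show that the logarithm of the optimal rate equals, up to $o(d)$, that of a $d$-dimensional Gaussian problem defined by a matrix Riccati equation. This gives the exact limiting error when $d$ is bounded and the exact error exponent when $d$ grows. The optimum is attained by classical QDA in a Krylov subspace generated by the two sample covariance matrices. When the spikes are above the threshold, this classifier runs in cubic time and needs no knowledge of their number, sizes or angles.

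## I. Introduction

QDA is the Bayes rule for two known Gaussian populations. When the dimension $p$ is comparable with the sample size, its plug-in version breaks down, and the usual remedy is to regularize the covariance estimates [3]. More can be done if each covariance matrix is a low-rank perturbation of a scaled identity. For this spiked model, Sifaou, Kammoun and Alouini [1] weight the outlying sample eigenvectors of each class. Their main theorem gives deterministic equivalents of the mean and variance of the resulting statistic, from which they obtain the weights with the largest Fisher ratio. Luo, Li, Bai and Liu [2] extend the calculation to negative spikes. Both works assume finitely many spikes, all above the threshold. Neither evaluates the misclassification rate or compares it with that of arbitrary classifiers.

Optimal error rates are known for isotropic classes [4], and Bayes consistency is known for divergent spikes [5]. For estimation, mutual information formulas are available at fixed rank [6], [7] and, for a single symmetric matrix, at slowly growing rank [8]. The benefit of combining several spiked data sets is studied in [9]–[11]. In particular, Du, Hu and Lepsveridze [10] give a spectral method that reaches the weak recovery threshold for two correlated rank-one spikes.

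In this work, we give a deterministic equivalent of the optimal misclassification rate itself, together with a classifier that attains it. The result covers the setting of [1] and extends to any sublinear number of spikes, in arbitrary relative position and with no threshold condition. The sublinear range cannot be enlarged. To our knowledge, the optimal error exponent for a growing number of bounded spikes was not known. We also show that the classifiers of [1], [2] are strictly suboptimal for linearly independent directions, unless the mean difference and the two spike spaces are mutually orthogonal.

Several ingredients come from earlier work. The operator (5) below is of the linearized mean-field type used in [10], [11], and a search over its unknown parameters appears in [10]. Its positivity is proved by Lehner's method [12] and transferred to finite matrices with [13]. Integrating the performance of an algorithm along a path to prove its optimality is an idea used in [14].

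Section II describes the model. Section III presents the classifier and the main theorem, Section IV compares it with [1], [2], and Section V concludes. Proofs are in the appendices.

### A. Notations

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The positive part of a symmetric matrix is $A_+$. The projector on a subspace $\mathcal K$ is $P_{\mathcal K}$, and $P^\perp=I-P$. A contraction is a matrix of operator norm at most one. The standard Gaussian density is $\phi$, and $\mathsf I$ denotes mutual information. "With high probability" (w.h.p.) means with probability tending to one. Matrix terms $o_P(1)$ are meant in operator norm. Constants $C$ may change from line to line but never depend on $p$, $d$ or the tuning parameter $\eta$.

## II. Quadratic Discriminant Analysis

The training set $\mathcal D$ contains $n_i$ independent observations from $\mathcal N(\mu_i,\Sigma_i)$, $i\in\{0,1\}$. We write

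$$\mu_1-\mu_0=Vm,\qquad \Sigma_i=\sigma_i^2\,(I_p+VB_iV^T), \tag{1}$$

where $V\in\mathbb R^{p\times d}$ has orthonormal columns, $m\in\mathbb R^d$, and the $B_i$ are symmetric. The nonzero eigenvalues of $B_i$ are the spikes of class $i$. With $r_i$ spikes in class $i$, one may take $d=r_0+r_1+1$. The matrices $B_0$ and $B_1$ need not commute. We set

$$c_i=\frac p{n_i},\quad \alpha_i=\frac1{c_i},\quad \kappa=\frac1{c_0+c_1},\quad A_i=I+B_i,\quad K_i=I-A_i^{-1}.$$

The prior probabilities $\pi_0,\pi_1\in(0,1)$ are fixed. The misclassification rate $\epsilon$ of a classifier is its probability of error on a new observation, conditionally on $\mathcal D$ and on the model.

For $0\preceq M\preceq I_d$, let $\bar\epsilon(M)$ be the Bayes error, with the same priors, between the known laws

$$\mathcal N\big(0,\;I+M^{1/2}B_0M^{1/2}\big)\quad\text{and}\quad \mathcal N\big(M^{1/2}m,\;I+M^{1/2}B_1M^{1/2}\big). \tag{2}$$

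Suppose that $\sigma_0=\sigma_1=1$. If only the projection of the test point on a subspace $\mathcal K$ is used, the Bayes error is $\bar\epsilon(M_{\mathcal K})$, where

$$M_{\mathcal K}=V^TP_{\mathcal K}V.$$

The classifiers of [1], [2] use the subspace spanned by the difference $\hat\mu$ of the sample means and by the outlying eigenvectors of the sample covariance matrices $S_0,S_1$. We will enlarge this subspace and show that nothing outside the enlarged one is useful.

## III. Krylov QDA

### A. Proposed classification rule

**Assumption 1.** For some constant $C_0\ge1$:

- (i) $p\to\infty$ and $1/C_0\le c_i\le C_0$.
- (ii) $1\le d=o(p)$.
- (iii) $I/C_0\preceq A_i\preceq C_0I$ and $\|m\|\le C_0$.
- (iv) The noise level is known and normalized to $\sigma_0=1$, and $\sigma_1^2-\sigma_0^2=O(1/p)$.

Item (iv) is taken from [1]. The next condition is needed only for the fast version of the classifier.

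**Assumption 2.** Every spike $\lambda$ of class $i$ satisfies $|\lambda|\ge\sqrt{c_i}+1/C_0$.

For $X\succeq0$ define

$$R_i(X)=X(I+A_iX)^{-1},\qquad G_i(X)=\alpha_iB_iR_i(X)B_i,\qquad G=G_0+G_1 .$$

Our results are expressed through the Riccati equation

$$X=E+G(X),\qquad E=\kappa\,mm^T. \tag{3}$$

**Proposition 1.** Let $E\succeq0$ be any matrix of bounded norm.

(i) The equation $X=E+G(X)$ has a largest positive semidefinite solution, and its norm is bounded. This solution dominates every $X'\succeq0$ with $X'\preceq E+G(X')$. It is the limit of the iteration $X\mapsto E+G(X)$ started at $E+\sum_i\alpha_iB_iA_i^{-1}B_i$.

(ii) If $E\succ0$, the solution is unique and depends smoothly on $(E,\alpha_0,\alpha_1)$.

(iii) Let $X_t$ be the largest solution with $E+tI$ in place of $E$, and let $M_t=X_t(I+X_t)^{-1}$. Then $\|M_t-M_0\|_1\le C\sqrt t\,d$ for $0\le t\le1$.

From now on, $X$ is the largest solution of (3), and

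$$M=X(I+X)^{-1}. \tag{4}$$

For a single spike with $|\lambda|>\sqrt c$ and $m=0$, this gives $M=(1-c/\lambda^2)/(1+c/\lambda)$, which is the coefficient $a_{j,i}$ of [1].

The classifier starts from a seed subspace, for which there are two choices.

*Spectral seed.* Take $\hat\mu$ and the eigenvectors of each $S_i$ whose eigenvalues are at distance more than $\eta$ from
$$\mathcal B_i=\{0\}\cup[(1-\sqrt{c_i})^2,(1+\sqrt{c_i})^2].$$

*Semidefinite seed.* For a triple $\theta=(B_0',B_1',X')$, define $K_i'$ and $G'$ from the $B_i'$ as above. Consider the self-adjoint operator on $\mathbb R^{p\times d}$

$$H_\theta F=F\Lambda_\theta-\sum_i\alpha_iS_iFK_i',\qquad \Lambda_\theta=I+\sum_i\alpha_iB_i'+X'-G'(X'). \tag{5}$$

Let $\mathcal T$ be an $\eta$-net, in operator norm, of the triples with $I/C_0\preceq I+B_i'\preceq C_0I$ and $0\preceq X'\preceq3C_0^3I$. We may take $|\mathcal T|\le(C/\eta)^{3d^2}$. If $B_0,B_1,m$ are known, take instead the single triple $(B_0,B_1,X/2)$. Minimize $\operatorname{tr}Q$ over $p\times p$ matrices $Q\succeq0$ and $Q_\theta\succeq0$ subject to

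$$\operatorname{tr}Q_\theta\le\eta d,\qquad \langle F,H_\theta F\rangle+\langle F,(Q+Q_\theta+\eta I)F\rangle\ge0\quad\text{for all }F\text{ and all }\theta\in\mathcal T. \tag{6}$$

The seed is spanned by $\hat\mu$ and the eigenvectors of $Q$ with eigenvalue above $\eta$.

**Algorithm 1** (Krylov QDA with a small tuning parameter $\eta>0$).

1. Set aside $\lceil\eta n_i\rceil$ observations of class $i$. Compute $\hat\mu,S_0,S_1$ from the others. Use the reduced sample sizes in step 2.
2. Compute a seed $\mathcal K_0$.
3. Set $\mathcal K_{j+1}=\mathcal K_j+S_0\mathcal K_j+S_1\mathcal K_j$ and $\mathcal K=\mathcal K_L$, where $L=\lceil1/\eta\rceil$.
4. Project the reserved observations and the test point on $\mathcal K$, and apply classical plug-in QDA.

### B. Deterministic equivalent of the optimal error

**Theorem 2.** Let Assumption 1 hold, let $M$ be given by (3) and (4), and fix $\delta>0$.

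(a) Let $V$ be uniformly distributed and let $n_0\mu_0+n_1\mu_1=0$. Every classifier, even one that knows all parameters other than $V$, satisfies
$$\log\epsilon\ge\log\bar\epsilon(M)-\delta d\quad\text{w.h.p.}$$

(b) For every sufficiently small fixed $\eta$, and every $V$ and $\mu_0$, Algorithm 1 with the semidefinite seed satisfies
$$\log\epsilon\le\log\bar\epsilon(M)+\delta d\quad\text{w.h.p.}$$

(c) If Assumption 2 also holds, then (b) is true with the spectral seed.

**Remark.**

- Let $\eta\to0$ slowly. The best performance that can be guaranteed for all $V$ is then $\log\epsilon=\log\bar\epsilon(M)+o_P(d)$. For bounded $d$, this says $\epsilon-\bar\epsilon(M)\to0$ in probability. For $d\to\infty$, it identifies the exponent but not the prefactor.
- If a classifier is invariant under rotations and translations, the law of its error does not depend on $V$ or $\mu_0$. Part (a) then holds at every individual model.
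- For fixed $\eta$, the spectral version costs $O(p^3)$ operations and uses none of $d,B_i,m$. The semidefinite program has polynomial size if $d^2=O(\log p)$, and for every $d$ if $B_0,B_1,m$ are known.
- The condition $d=o(p)$ is sharp. Take $m=0$, $B_1=0$ and $B_0=\lambda I_d$ with a fixed $0<\lambda<\sqrt{c_0}$. Then $M=0$. If $d$ is proportional to $p$, thresholding $\|x\|^2$ has error $e^{-\Omega(d)}$, so (a) fails.

The proof uses the following two results, both stated for $\sigma_1=1$. The first allows auxiliary observations
$$Y_t=tV+\mathbb B_t/\sqrt p,$$
where $\mathbb B$ is an independent $p\times d$ standard Brownian motion. These serve only in the proof of the lower bound.

**Proposition 3.** Fix $t\ge0$ and $\delta>0$. Add the columns of $Y_t$ to the semidefinite seed; if $t>0$, let $\mathcal T$ consist of $(B_0,B_1,X_t/2)$. For every sufficiently small $\eta$ there is a constant $C_\eta$ such that, w.h.p.,
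$$\dim\mathcal K\le C_\eta d,\qquad \operatorname{tr}(M_t-M_{\mathcal K})_+\le\delta d.$$
Under Assumption 2, the same holds for $t=0$ with the spectral seed.

**Proposition 4.** In the setting of Theorem 2(a), let $\omega$ be any random variable with $\mathsf I(V;\omega\mid\mathcal D)=o(pd)$. Let $\mathcal K$ be a subspace determined by $(\mathcal D,\omega)$ whose dimension is bounded by a deterministic $o(p)$. Then
$$\mathbb E\operatorname{tr}M_{\mathcal K}\le\operatorname{tr}M+o(d).$$

## IV. Comparison with Eigenvector-Based Classifiers

Summing over the eigenpairs $(\lambda,v)$ of $B_i$ with $|\lambda|>\sqrt{c_i}$, put

$$X^i=\sum_{(\lambda,v)}\frac{\alpha_i\lambda^2-1}{1+\lambda}\,vv^T. \tag{7}$$

This is the largest solution of $X^i=G_i(X^i)$. Let $X_{\rm eig}=E+X^0+X^1$ and $M_{\rm eig}=X_{\rm eig}(I+X_{\rm eig})^{-1}$.

**Proposition 5.** Let $c_i,B_i,m$ be fixed, with $\sigma_0=\sigma_1=1$ and $\pi_0=\pi_1$. Assume that the spikes of each class are distinct and satisfy Assumption 2. Assume also that $m$ and the $r_0+r_1$ spike directions form a basis of $\mathbb R^d$.

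Consider a classifier that uses the test point only through its projection on the span of $\hat\mu$ and the outlying sample eigenvectors. Then $\epsilon\ge\bar\epsilon(M_{\rm eig})-o_P(1)$. Moreover,
$$\bar\epsilon(M)\le\bar\epsilon(M_{\rm eig}),$$
with equality if and only if $m$, $\operatorname{range}B_0$ and $\operatorname{range}B_1$ are mutually orthogonal.

The proposition covers the classifiers of [1] and [2] with any weights and any bias. Their loss therefore cannot be removed by replacing the Fisher ratio with a better criterion.

The difference is larger below the threshold. Let $m=0$, $c_0=c_1=c$, and take $r$ mutually orthogonal planes. In each plane, give both classes one spike of size $\lambda>0$, with directions $v_0,v_1$ satisfying $v_0^Tv_1=\rho\in(0,1)$. Equation (3) splits into $r$ identical planar equations. For $X'=x(v_0v_0^T+v_1v_1^T)$,
$$G(X')=c^{-1}\lambda^2(1+\rho^2)X'+O(x^2).$$
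By Proposition 1(i), $X\succ0$ as soon as $\lambda^2(1+\rho^2)>c$. For $r=1$ this is the recovery threshold in [10, Theorem 1.3].

For $r\to\infty$ with $r=o(p)$, Theorem 2 and Chernoff's theorem give the optimal error $e^{-r\mathcal C+o(r)}$. Here $\mathcal C>0$ is the Chernoff information between the two planar laws (2). Thus, when $c/(1+\rho^2)<\lambda^2\le c$, the error is exponentially small although every spike is subcritical.

## V. Conclusion

We have determined the optimal misclassification rate under the spiked model, up to a factor $e^{o(d)}$, for every $d=o(p)$, and have given a quadratic classifier that attains it. The results are asymptotic: our bound on $\dim\mathcal K/d$ is exponential in $1/\eta$, and we make no claim about finite-sample performance. We do not know whether polynomial time is possible when the spikes are at once numerous, subcritical and of unknown geometry.

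## Appendix A. Proof of Proposition 1

For any $X\succeq0$, put $\Gamma=(I+X)^{-1}$, $M=I-\Gamma$, and

$$N_i=B_i(I+MB_i)^{-1},\quad D_i=X+A_i^{-1}=\Gamma^{-1}-K_i,\quad T_i=\sqrt{\alpha_i}\,N_i\Gamma,\quad \Psi(Y)=\sum_iT_iYT_i^T .$$

The matrix $N_i$ is symmetric. From $I+XA_i=D_iA_i=\Gamma^{-1}(I+MB_i)$ we obtain

$$\begin{gathered}T_i=\sqrt{\alpha_i}\,B_i(I+XA_i)^{-1}=\sqrt{\alpha_i}\,K_iD_i^{-1},\qquad N_i=K_i+K_iD_i^{-1}K_i,\\ B_iR_i=N_iM,\qquad B_iR_iB_i=B_i-N_i .\end{gathered} \tag{8}$$

The matrix $R_i(X)$ is the parallel sum of $X$ and $A_i^{-1}$. It is therefore increasing and concave in $X$, and at most $A_i^{-1}$. Monotone iteration proves (i).

The derivative of $G$ at $X$ is $\Psi$. Since $R_i-(I+XA_i)^{-1}X(I+A_iX)^{-1}=R_iA_iR_i$, every solution satisfies

$$\Delta:=X-\Psi(X)=E+\sum_i\alpha_iB_iR_iA_iR_iB_i\succeq X^2/C. \tag{9}$$

For the last inequality, use $\|Xy\|\le\|Ey\|+C\sum_i\|R_iB_iy\|$.

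If $E\succ0$, then $X\succ0$ and $\Delta\succ0$, so the positive map $\Psi$ has spectral radius less than one. If $X'$ is another solution, concavity gives $X'-X\preceq\Psi(X'-X)$. Iterating yields $X'\preceq X$, and equality follows by symmetry. The implicit function theorem completes (ii).

For (iii), apply (9) to $X_t$. It gives $\Delta\succeq\frac12(tI+X_t^2/C)\succeq\sqrt t\,X_t/C$, so $\Psi$ has spectral radius at most $1-\sqrt t/C$. Now $\Psi$ is self-adjoint for the inner product $\operatorname{tr}(Y\Gamma Y'\Gamma)$, whose norm is uniformly equivalent to $\|\cdot\|_F$. Hence
$$\Big\|\frac{dX_t}{dt}\Big\|_F=\|(\mathrm{id}-\Psi)^{-1}(I)\|_F\le C\sqrt{d/t}.$$
As $t\downarrow0$, $X_t$ decreases to a solution that dominates $X_0$, hence to $X_0$. Integrate, and use $\|M_t-M_0\|_1\le\sqrt d\,\|X_t-X_0\|_F$. ∎

We record one more inequality. Write $\Lambda(X')$ for $\Lambda_\theta$ with $\theta=(B_0,B_1,X')$. The expansion $R_i(X/2)=\sum_{k\ge0}(R_i/2)(A_iR_i/2)^k$ has positive semidefinite terms, so $R_i(X/2)\succeq R_i/2+R_iA_iR_i/4$. For a solution $X$, this gives

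$$\Lambda(X)-\Lambda(X/2)=\tfrac12E+G(X/2)-\tfrac12G(X)\succeq\tfrac14\Delta. \tag{10}$$

## Appendix B. Two Lemmas on Wishart Matrices

Write $S_i=\Sigma_i^{1/2}W_i\Sigma_i^{1/2}$. The $W_i$ are independent normalized white Wishart matrices, independent of $\hat\mu$, and $\|W_i\|\le C$ w.h.p. Let $H_\theta^\circ$ be the operator (5) with $W_i$ in place of $S_i$.

Let $\mathcal F$ be the real Hilbert space with orthonormal basis $e_\nu$ indexed by the finite words in $\{0,1\}$. We call the empty word $\emptyset$ the root. Define
$$\ell_ie_\nu=e_{i\nu},\qquad \mathsf w_i=(I+\sqrt{c_i}\,\ell_i)(I+\sqrt{c_i}\,\ell_i)^T.$$
In the state $e_\emptyset$, these are free Marchenko–Pastur variables. By asymptotic freeness [15], every noncommutative polynomial $f$ satisfies

$$p^{-1}\operatorname{tr}f(W_0,W_1)=\langle e_\emptyset,f(\mathsf w_0,\mathsf w_1)e_\emptyset\rangle+o_P(1). \tag{11}$$

Let $\mathcal H=\mathcal F\otimes\mathbb R^{2d}$, $\bar B_i=\operatorname{diag}(B_i,0)$ and $\bar A_i=I+\bar B_i$. Let $\mathsf a_i$ act as $\bar A_i^{1/2}$ at the root and as the identity elsewhere, and put $\mathsf s_i=\mathsf a_i\mathsf w_i\mathsf a_i$. An element of $\mathcal H^d$ is a family $\xi=(\xi_\nu)$ of $2d\times d$ matrices, with $\|\xi\|_F^2=\sum_\nu\|\xi_\nu\|_F^2$. For $X\succeq0$, define

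$$\mathsf h\xi=\xi\Lambda(X)-\sum_i\alpha_i\mathsf s_i\xi K_i,\qquad \mathsf h^\circ\xi=\xi\Lambda(X)-\sum_i\alpha_i\mathsf w_i\xi K_i.$$

By (8), $\Lambda(X)=\Gamma^{-1}+\sum_i\alpha_iN_i$. Completing squares, as in [12], gives

$$\langle\xi,\mathsf h^\circ\xi\rangle=\|\xi_\emptyset\Gamma^{-1/2}\|_F^2+\sum_{i,\nu}\|(\xi_{i\nu}-\xi_\nu T_i)D_i^{1/2}\|_F^2\ge0. \tag{12}$$

**Lemma 6.** Let $Z\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/p)$ entries and be independent of the $W_i$. Let $O=[V,Z]$. Fix $L$, and let $\chi$ multiply the coordinate $\nu$ by $(1-|\nu|/L)_+$. There is a linear map $J:\mathcal H\to\mathbb R^p$, equal to $O$ at the root, such that
$$J^TJ=\chi^2+o_P(1),\qquad \|S_iJ-J\mathsf s_i\|\le C/L+o_P(1).$$

*Proof.* By induction on $|\nu|$, there are polynomials $f_\nu$ with $f_\emptyset=1$ and $f_\nu(\mathsf w)e_\emptyset=e_\nu$. For $|\nu|\le L+1$, set $J_0(e_\nu\otimes y)=f_\nu(W)Oy$.

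We have $O^TO=I+o_P(1)$, and the pair $(W_0,W_1)$ is orthogonally invariant. Concentration on the sphere and a net in $\mathbb R^{2d}$, together with $d=o(p)$ and (11), give
$$O^Tf(W)O=\langle e_\emptyset,f(\mathsf w)e_\emptyset\rangle I+o_P(1)$$
for every polynomial $f$. Taking $f=f_\nu^Tf_{\nu'}$ shows that $J_0$ is an isometry up to $o_P(1)$. Taking $f=g^Tg$ shows that $g(W)O=o_P(1)$ whenever $g(\mathsf w)e_\emptyset=0$. Hence $W_iJ_0=J_0\mathsf w_i+o_P(1)$ on words of length at most $L$.

Since $\Sigma_i^{1/2}=I+V(A_i^{1/2}-I)V^T$, we also have $\Sigma_i^{1/2}J_0=J_0\mathsf a_i+o_P(1)$. Finally, $\mathsf s_i$ changes word length by at most one, so $\|\chi\mathsf s_i-\mathsf s_i\chi\|\le C/L$. Take $J=J_0\chi$. ∎

**Lemma 7.** Fix $\eta>0$. W.h.p., for every $\theta\in\mathcal T$ there is $Q_\theta\succeq0$ such that $\operatorname{tr}Q_\theta\le\eta d$ and
$$\langle F,H_\theta^\circ F\rangle+\langle F,(Q_\theta+\eta I)F\rangle\ge0\quad\text{for all }F.$$

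*Proof.* We use the following consequence of [13, Theorem 1.5]. Let $U^N$ be a fixed number of independent Haar matrices in $\mathrm O(N)$, and let $u$ be free Haar unitaries. For polynomials $f_N$ of bounded degree, with matrix coefficients of dimension $N^{O(1)}$,
$$\|f_N(U^N,U^{N*})\|\le(1+o_P(1))\|f_N(u,u^*)\|.$$

*Step 1: a single triple.* We show that $\mathbb E(-\lambda_{\min}(H^\circ_\theta))_+\to0$ for every deterministic sequence of admissible $\theta$.

Suppose first that $p=aN$ and $n_i-1=b_iN$ with fixed integers $a,b_i$. Then $W_i$ is a matrix polynomial in independent $N\times N$ Gaussian blocks and their transposes. Each normalized block can be coupled to lie within $o_P(1)$ of $U_1g(U_2+U_2^T)$. Here $U_1,U_2$ are independent Haar matrices, and $g$ is the continuous increasing map from the arcsine law to the quarter-circle law. Indeed, the block is bi-orthogonally invariant, and both ordered spectra converge uniformly to their quantiles. This type of coupling is due to [16].

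Approximate $g$ uniformly by polynomials and apply the quoted result to $CI-H_\theta^\circ$, with $C$ large. The limiting operator lies in an algebra with a faithful trace, so its norm is determined by its moments. By (11), these are the moments at the root of $CI-\mathsf h^\circ$, formed with $\theta$. By (12), the norm is at most $C$. Thus $\lambda_{\min}(H_\theta^\circ)\ge-o_P(1)$. The moment bounds for $\|W_i\|$ give convergence of the expectation.

For general sizes, fix a large $a$ and put $N=\lceil p/a\rceil$. Enlarge $p$ to $aN$ and $n_i-1$ to the next multiple $b_iN$; along subsequences, $b_i$ is constant. Compress the enlarged operator to the original rows and average over the added samples. The result is within $(C/a+o(1))(1+\sum_i\|W_i\|)$ of $H_\theta^\circ$. Compression increases $\lambda_{\min}$, and $\lambda_{\min}$ is concave. Jensen's inequality therefore proves the claim on letting $a\to\infty$.

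*Step 2: uniformity.* Let $g_\theta$ be the maximum of $-\mathbb E_F\langle F,H_\theta^\circ F\rangle$ over the laws of random matrices $F$ with $\mathbb E_FFF^T\preceq I$ and $\mathbb E_F\|F\|_F^2\le d$. This is a strictly feasible semidefinite program in the second moments of $F$. By duality,
$$g_\theta=\min\{\operatorname{tr}Q'+yd:\ Q'\succeq0,\ y\ge0,\ \langle F,H_\theta^\circ F+Q'F+yF\rangle\ge0\ \ \forall F\}.$$
It suffices to prove $\max_\theta g_\theta\le\eta d$ w.h.p. Step 1 gives $\max_\theta\mathbb Eg_\theta=o(d)$.

The matrices $\mathbb E_FFK_i'F^T$ have operator norm at most $C$ and trace norm at most $Cd$, hence Frobenius norm at most $C\sqrt d$. On the set $\{\|W_0\|,\|W_1\|\le C\}$, the function $g_\theta$ is therefore $C\sqrt{d/p}$-Lipschitz in the underlying standard Gaussian entries. By Gaussian concentration, the probability of being in this set with $g_\theta>\eta d$ is at most $e^{-\eta^2pd/C}$. A union bound applies because $\log|\mathcal T|=O(d^2)=o(pd)$. ∎

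## Appendix C. Proof of Proposition 3

Write $E$ for $\kappa mm^T+tI$, and drop the subscript $t$. Step 1 of the algorithm multiplies $\alpha_i$ and $\kappa$ by factors in $[1-2\eta,1]$. The original solution is thus a subsolution of the reduced equation with $E+C\eta I$ in place of $E$. By Proposition 1, the reduction changes $M$ by at most $C\sqrt\eta\,d$ in trace norm. We may therefore work with the reduced sizes. All estimates below hold w.h.p., and $o_\eta(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $p$ and $d$.

*Step 1: dimension.* The symmetric matrix $S_i-W_i$ has bounded norm and range in the span of $V$ and $W_iV$. Let $\mathcal U$ be the span of $V,W_0V,W_1V$. By Lemma 7, $Q=CP_{\mathcal U}$ is feasible in (6). The optimal trace is then at most $Cd$, and the semidefinite seed has dimension at most $Cd/\eta$.

The spectrum of $W_i$ is within $\eta/2$ of $\mathcal B_i$ by the Bai–Yin theorem. By interlacing, the spectral seed has dimension $O(d)$. In both cases $\dim\mathcal K\le2^{L+1}\dim\mathcal K_0\le C_\eta d$.

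*Step 2: an approximate solution of a linear equation.* For $\zeta\in\mathbb R^{2d\times d}$, define $\zeta^\sharp$ by
$$\zeta^\sharp_\emptyset=\zeta,\qquad \zeta^\sharp_i=\bar A_i^{1/2}\zeta T_i,\qquad \zeta^\sharp_{i\nu}=\zeta^\sharp_\nu T_i\quad(\nu\ne\emptyset).$$
Substitution using (8) gives

$$(\mathsf h\zeta^\sharp)_\nu=0\quad(\nu\neq\emptyset),\qquad (\mathsf h\zeta^\sharp)_\emptyset=\zeta\Gamma^{-1}-\sum_i\alpha_i\bar B_i\zeta N_i. \tag{13}$$

Let $\hat\xi=\zeta^\sharp$ for $\zeta=\binom{M}{E^{1/2}\Gamma}$. By (3) and (8), the root value in (13) is $\binom{E}{E^{1/2}}$. Moreover, $\sum_iT_i^T\Gamma Y\Gamma T_i=\Gamma\Psi(Y)\Gamma$. Summing over word lengths and using (9),

$$\hat\xi^T\hat\xi=M^2+\Gamma\sum_{k\ge0}\Psi^k(\Delta)\,\Gamma\preceq M^2+\Gamma X\Gamma=M. \tag{14}$$

The noise in $\hat\mu$ has covariance $\Sigma_0/n_0+\Sigma_1/n_1$. It is within $O_P(\sqrt{d/p})$ of an $\mathcal N(0,I/(\kappa p))$ vector. Consequently
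$$b:=\kappa\hat\mu m^T+Y_t=VE+ZE^{1/2}+o_P(1)$$
for a matrix $Z$ as in Lemma 6. The columns of $b$ lie in $\mathcal K_0$.

Put $\hat V=J\hat\xi$, and let $H$ be the operator (5) for $(B_0,B_1,X)$. Lemma 6 gives

$$\hat V^T\hat V\preceq M+o_P(1),\qquad V^T\hat V=M+o_P(1),\qquad \|H\hat V-b\|\le C\eta. \tag{15}$$

The matrix $\hat V$ depends on $V$ and is not an estimator. We show that its columns nearly lie in $\mathcal K$.

Let $P_j=P_{\mathcal K_j}$. By orthogonality, some $1\le j<L$ satisfies $\|(P_{j+1}-P_{j-1})\hat V\|_F^2\le C\eta d$. The definition of $\mathcal K_j$ gives
$$P_j^\perp S_iP_j=(P_{j+1}-P_j)S_i(P_j-P_{j-1}).$$
Hence $\|(S_iP_j-P_jS_i)\hat V\|_F\le C\sqrt{\eta d}$. Since $P_j^\perp b=0$, the matrix $F=P_j^\perp\hat V$ satisfies

$$\|F\|\le2,\qquad P_{\mathcal K_0}F=0,\qquad \|HF\|_F\le C\sqrt{\eta d}. \tag{16}$$

The next two steps prove $\|F\|_F^2\le o_\eta(1)d$ for the two seeds.

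*Step 3: semidefinite seed.* Apply (6) to a triple within $\eta$ of $\theta_*=(B_0,B_1,X/2)$. By (16),
$$\langle F,QF\rangle\le4\eta d,\qquad \langle F,Q_\theta F\rangle\le4\eta d.$$
Since $H_\theta$ is Lipschitz in $\theta$, we obtain $\langle F,H_{\theta_*}F\rangle\ge-C\eta d$. Then (9), (10) and (16) give
$$\|FX\|_F^2\le C\langle F,(H-H_{\theta_*})F\rangle\le C\sqrt\eta\,d.$$
Let $\Pi$ be the spectral projector of $X$ on $[0,\tau]$. By (15), $\|F\Pi\|_F^2\le\tau d+o_P(d)$. Also $\|F\Pi^\perp\|_F^2\le C\sqrt\eta\,d/\tau^2$. Take $\tau=\eta^{1/6}$.

*Step 4: spectral seed.* Under Assumption 2, the numbers $(1+\lambda)(1+c_i/\lambda)$ are at distance at least $2\gamma$ from $\mathcal B_i$, for a constant $\gamma>0$. Let $f_i$ be a $1/\gamma$-Lipschitz function that vanishes within distance $\gamma$ of $\mathcal B_i$ and equals one at distance at least $2\gamma$. We claim that every $\xi\in\mathcal H^d$ satisfies

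$$\|\xi\|_F\le C\Big(\|\mathsf h\xi\|_F+\sum_i\|f_i(\mathsf s_i)\xi\|_F\Big). \tag{17}$$

Let $\Pi_i$ project on the range of $B_i$. By Proposition 1(i), $X\succeq X^i$, so $G_i(X)\succeq X^i\succeq\Pi_i/C$. The range of $G_i(X)$ lies in that of $\Pi_i$, and $G_i(X)^2\preceq C\Delta$ by (9). Hence $\Pi_i\preceq C\Delta$. This has two consequences.

First, $\Psi(I)\preceq C\Delta$, so $\sum_k\Psi^k(I)\preceq I+CX$. Therefore $\|\zeta^\sharp\|_F\le C\|\zeta\|_F$ for every $\zeta$.

Second, (12) applied at $X/2$, together with (10), gives $\sum_i\|\xi\Pi_i\|_F^2\le C\langle\xi,\mathsf h^\circ\xi\rangle$. Since $\Lambda(X)=I+E+\sum_i\alpha_iB_i$, we also have $\langle\xi,\mathsf h^\circ\xi\rangle\ge\|\xi\|_F^2-C\sum_i\|\xi\Pi_i\|_F^2$. Thus $\mathsf h^\circ\succeq I/C$.

Now put $\zeta=\xi_\emptyset$ and $\xi'=\xi-\zeta^\sharp$. Since $\xi'$ vanishes at the root, (13) gives $\langle\xi',\mathsf h^\circ\xi'\rangle=\langle\xi',\mathsf h\xi\rangle$. Hence $\|\xi'\|_F\le C\|\mathsf h\xi\|_F$, and it remains to prove (17) for $\zeta^\sharp$.

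For a spike eigenpair $(\lambda,v)$ of $B_i$, put $\bar v=\binom v0$, $\tau=\sqrt{c_i}/\lambda$, and
$$u=e_\emptyset\otimes\bar v+\sqrt{1+\lambda}\sum_{k\ge1}\tau^ke_{i^k}\otimes\bar v .$$
For fixed $i$, these vectors are orthogonal and have bounded norms. Direct substitution gives $\mathsf s_iu=(1+\lambda)(1+c_i/\lambda)u$, so $f_i(\mathsf s_i)u=u$. Summing the geometric series and using (8),
$$u^T\zeta^\sharp(I-\tau T_i)=\bar v^T\zeta(I+K_iD_i^{-1})=\bar v^T\zeta\,\Gamma^{-1}D_i^{-1}.$$
Taking squared norms and summing over $v$ yields $\|\bar B_i\zeta\|_F\le C\|f_i(\mathsf s_i)\zeta^\sharp\|_F$. The root equation in (13) gives $\|\zeta\|_F\le C(\|\mathsf h\zeta^\sharp\|_F+\sum_i\|\bar B_i\zeta\|_F)$. This proves (17).

Apply (17) to $\xi=J^TF$. By Lemma 6 and (16), $\|\mathsf h\xi\|_F\le C\sqrt{\eta d}$. For $\eta<\gamma$ we have $f_i(S_i)F=0$. Lemma 6 and polynomial approximation of $f_i$ then give $\|f_i(\mathsf s_i)\xi\|_F\le o_\eta(1)\sqrt d$. Therefore
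$$\|F\|_F^2=\langle\hat V,F\rangle=\langle\hat\xi,\xi\rangle\le o_\eta(1)d.$$

*Step 5: conclusion.* By (15), $(V-\hat V)^T(V-\hat V)\preceq I-M+o_P(1)$. Write
$$P_{\mathcal K}^\perp V=P_{\mathcal K}^\perp(V-\hat V)+P_{\mathcal K}^\perp\hat V.$$
The last term has Frobenius norm at most $\|F\|_F$. Taking Gram matrices shows that $I-M_{\mathcal K}\preceq I-M$ up to an error of trace norm $o_\eta(1)d$. ∎

## Appendix D. Proof of Proposition 4

Here $\mu_i=Vm_i$, with $m_0=-n_1m/(n_0+n_1)$ and $m_1=n_0m/(n_0+n_1)$. Thus $\sum_i\alpha_im_im_i^T=E$. For $0\le s\le1$, let $\mathcal D_s$ contain the first $\lfloor sn_i\rfloor$ observations of each class. Let $\psi(s,t)$ be $2/p$ times the relative entropy of the law of $(\mathcal D_s,Y_t)$ with respect to the pure-noise law obtained by setting $V=0$.

For $t>0$, let $M(s,t)$ correspond to the solution of $X=tI+s(E+G(X))$. Define
$$\Xi(M)=\operatorname{tr}(EM)+\sum_i\alpha_i\big[\operatorname{tr}(B_iM)-\log\det(I+B_iM)\big],$$
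$$\Phi(s,t)=\big[(1+t)\operatorname{tr}M+\log\det(I-M)+s\,\Xi(M)\big]_{M=M(s,t)}.$$
By (8), the gradient of $\Xi$ is $E+G(X)$, which lies between $0$ and $CI$. The bracket defining $\Phi$ is therefore stationary at $M(s,t)$. Proposition 1(ii) gives
$$\partial_s\Phi=\Xi(M(s,t)),\qquad \partial_t\Phi=\operatorname{tr}M(s,t).$$
We prove that $\psi(1,t)=\Phi(1,t)+o(d)$ for every fixed $t>0$.

*Step 1: an estimator.* Fix $s,t,\delta>0$. Apply Proposition 3 to $(\mathcal D_s,Y_{t'})$ with $t'<t$ close to $t$. Replace the resulting subspace $\mathcal L$ by $\{0\}$ if its dimension exceeds $C_\eta d$. Let $\tilde V$ be the contraction nearest in Frobenius norm to $P_{\mathcal L}(Y_t-Y_{t'})/(t-t')$. The Brownian increment is independent of $\mathcal L$. With Proposition 1(iii), this gives

$$\mathbb E\operatorname{tr}(M(s,t)-M_{\mathcal L})_+\le\delta d+o(d),\qquad \mathbb E\|\tilde V-P_{\mathcal L}V\|_F^2=O(d^2/p)=o(d). \tag{18}$$

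We may condition on the whole path of $Y$ up to time $t$, because $Y_t$ is sufficient for $V$.

*Step 2: increments of $\psi$.* Predict each new observation of class $i$ by $\hat p_i=\mathcal N(\tilde Vm_i,I+\tilde VB_i\tilde V^T)$. Let $p_i^{\mathcal L}$ be the same density with $P_{\mathcal L}V$ in place of $\tilde V$. The expected value of $\log(\hat p_i/\phi)$ at the new observation is
$$\mathbb E\big[\mathrm{KL}(p_i^{\mathcal L}\|\phi)-\mathrm{KL}(p_i^{\mathcal L}\|\hat p_i)\big].$$
The second term is $o(d)$ by (18), and $2\sum_i\alpha_i\mathrm{KL}(p_i^{\mathcal L}\|\phi)=\Xi(M_{\mathcal L})$. The true conditional density has expected log score at least that of any predictor. Since $\delta$ is arbitrary, the chain rule gives, for $s'>s$,
$$\psi(s',t)-\psi(s,t)\ge(s'-s)\,\Xi(M(s,t))-o(d).$$

The function $s\mapsto\Xi(M(s,t))$ is increasing and lies in $[0,Cd]$, and $\psi$ is increasing in $s$. Summing over a fixed fine partition, and then refining it, yields

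$$(\psi-\Phi)(1,t)\ge(\psi-\Phi)(0,t)-o(d). \tag{19}$$

The I–MMSE identity [17] states that
$$\partial_t\mathsf I(V;\mathcal D,Y_t)=\frac p2\,\mathbb E\|V-\mathbb E[V\mid\mathcal D,Y_t]\|_F^2.$$
Also $\psi(1,t)=\Xi(I)+td-\frac2p\mathsf I(V;\mathcal D,Y_t)$. By (18), $\partial_t\psi(1,t)\ge\operatorname{tr}M(1,t)-o(d)$. Both sides are $O(d)$, so we may integrate. For fixed $t_1>t$,

$$(\psi-\Phi)(1,t_1)\ge(\psi-\Phi)(1,t)-o(d). \tag{20}$$

*Step 3: endpoints.* We have $\Phi(0,t)=td-d\log(1+t)$ and $\psi(0,t)=td-\frac2p\mathcal I(t)$, where $\mathcal I(t)=\mathsf I(V;Y_t)$. The Gaussian capacity bound gives $\mathcal I(t)\le\frac{pd}2\log(1+t)$.

For the reverse bound, write a matrix with independent $\mathcal N(0,1/p)$ entries in polar form $V\Omega$. The factor $\Omega$ is independent of $V$. Let $Y'=tV\Omega+\mathbb B_t/\sqrt p$. Then
$$\frac{pd}2\log(1+t)\le\mathsf I(\Omega;Y'\mid V)+\mathsf I(V;Y'\mid\Omega)\le\frac{pt}2\,\mathbb E\|\Omega-I\|_F^2+\mathbb E\,\mathcal I(t\|\Omega\|^2).$$
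The function $\mathcal I$ is $pd/2$-Lipschitz, and $\mathbb E\|\Omega-I\|^2=O(d/p)$. The right side is therefore $\mathcal I(t)+o(pd)$. Hence $(\psi-\Phi)(0,t)=o(d)$.

Next, $\psi(1,t_1)\le\psi(0,t_1)+\Xi(I)$, because $\mathsf I(V;\mathcal D,Y_{t_1})\ge\mathsf I(V;Y_{t_1})$. Since $M(s,t_1)\succeq\frac{t_1}{1+t_1}I$, we also have
$$\Phi(1,t_1)\ge\Phi(0,t_1)+\Xi(I)-Cd/t_1,$$
with $C$ independent of $t_1$. Combining these bounds with (19) and (20), and letting $t_1\to\infty$, gives $\psi(1,t)=\Phi(1,t)+o(d)$.

*Step 4: conclusion.* For small fixed $t$, this formula and Proposition 1(iii) give
$$\mathsf I(V;Y_{2t}\mid\mathcal D,Y_t)\ge\frac{pt}2\big(d-\operatorname{tr}M-C\sqrt t\,d\big)-o(pd).$$
Take the Brownian motion independent of $(V,\mathcal D,\omega)$. Then $\mathsf I(V;\omega\mid\mathcal D,Y_t)\le\mathsf I(V;\omega\mid\mathcal D)$. The chain rule and the I–MMSE identity bound the same quantity from above by
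$$o(pd)+\frac{pt}2\,\mathbb E\|V-P_{\mathcal K}Y_t/t\|_F^2=\frac{pt}2\big(d-\mathbb E\operatorname{tr}M_{\mathcal K}\big)+o(pd).$$
Compare the two bounds and let $t\downarrow0$. ∎

## Appendix E. Proof of Theorem 2

Call a pair of Gaussian densities on $\mathbb R^k$ *regular* if the means have norm at most $C$ and the covariances lie between $I/C$ and $CI$.

**Lemma 8.** For a regular pair $(p_0,p_1)$, let $e=\int\min_i\pi_ip_i$ and $q=\min_i\pi_ip_i/e$.

(i) For every unit vector $a$, $\mathbb E_q\exp((a^Tu)^2/C)\le C$.

(ii) Two regular pairs satisfy $|\log e-\log e'|\le C\sum_i(\|\Sigma_i-\Sigma_i'\|_1+\|\mu_i-\mu_i'\|)$.

(iii) For $0\preceq M,M'\preceq I_d$, we have $|\log\bar\epsilon(M)|\le Cd$ and
$$\log\bar\epsilon(M')\le\log\bar\epsilon(M)+C\sqrt{d\operatorname{tr}(M-M')_+}.$$

*Proof.* Delete the linear terms $l_i(u)$ from $\log p_i(u)$, and let $q_0$ be the resulting normalized minimum. A maximum of strongly convex functions is strongly convex, so $q_0$ is even and strongly log-concave. Its linear forms are therefore uniformly subgaussian [18]. Up to an additive constant, $\log(q/q_0)$ is bounded in absolute value by $\max_i|l_i|$. Hence $q/q_0$ is bounded in $L^2(q_0)$, and (i) follows by Cauchy–Schwarz.

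Jensen's inequality gives $\log e'\ge\log e-\sum_i\mathbb E_q|\log(p_i'/p_i)|$. Each log ratio is a quadratic polynomial, and $\mathbb E_quu^T\preceq CI$. This proves (ii) by symmetry. Comparison with $M=0$ gives the first bound in (iii).

For a contraction $F$, consider the pair $\mathcal N(Fm_i,I+FB_iF^T)$, with $m_1-m_0=m$. If $F'$ is another contraction, the channel $y\mapsto F'y+(I-F'F'^T)^{1/2}z$, with $z$ standard Gaussian, maps this pair to the pair for $F'F$. It cannot decrease the Bayes error. In particular, the Bayes error of the pair for $F$ is $\bar\epsilon(F^TF)$.

Let $Y=(M-M')_+$. Since $M\preceq M'+Y$, we have $M^{1/2}=F'(M'+Y)^{1/2}$ for a contraction $F'$. The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ gives
$$\|F'M'^{1/2}-M^{1/2}\|_F^2\le\operatorname{tr}Y.$$
Now apply the channel comparison and (ii). ∎

### Reduction to equal noise levels

Replacing $\sigma_1$ by one changes the law of the training set to a mutually contiguous law. Indeed, there are $O(p^2)$ whitened coordinates, and each variance changes by $O(1/p)$, so both chi-square divergences are bounded.

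For one test point, every Rényi divergence of fixed order is $o(1)$. By Hölder's inequality, the two misclassification rates satisfy $\epsilon\le e^{o(1)}(\epsilon')^{1-1/\beta}$, and conversely, for every fixed $\beta>1$. Since $|\log\bar\epsilon(M)|\le Cd$, it suffices to treat $\sigma_1=1$.

### Proof of (b) and (c)

Condition on $\mathcal K$, and translate so that $\mu_0=0$. By Proposition 3, $\dim\mathcal K=O(d)=o(p)$ w.h.p. The reserved observations therefore estimate the projected means and covariances to within $o_P(1)$. Let $p_i$ and $\hat p_i$ be the true and estimated projected densities, and let $\hat e$ be the Bayes error of the estimated pair. By Lemma 8(ii),
$$\log\hat e=\log\bar\epsilon(M_{\mathcal K})+o_P(d).$$

For fixed $\beta>1$, we have $\log\int p_i^\beta\hat p_i^{1-\beta}=o_P(d)$. The plug-in rule is the Bayes rule of the estimated pair. Hölder's inequality and concavity thus give
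$$\epsilon\le e^{o_P(d)}\,\hat e^{\,1-1/\beta}.$$
Apply Proposition 3 and Lemma 8(iii), with $\beta$ large and $\eta$ small.

### Proof of (a)

Suppose that the event $\mathcal E=\{\log\epsilon\le\log\bar\epsilon(M)-\delta d\}$ has probability at least $\delta$ along a subsequence. Fix a small $\delta_1>0$. Take $\mathcal K$ from Proposition 3 with $t=0$ and tolerance $\delta_1$, replacing it by $\{0\}$ if its dimension $k$ exceeds $C_\eta d$. Propositions 3 and 4 give

$$\mathbb E\|M_{\mathcal K}-M\|_1\le2\delta_1d+o(d). \tag{21}$$

*Step 1: additional information.* Let $U$ be an orthonormal basis of $\mathcal K$. Round $U^TV$ to a point $\tilde F$ in a $(d/p)$-net, in operator norm, of the $k\times d$ contractions. Such a net has at most $(3p/d)^{kd}$ points. Let $\mathcal G$ be generated by $\mathcal D$, $\tilde F$ and the indicator of $\mathcal E$. The last two variables have conditional entropy $O(d^2\log(p/d))=o(pd)$ given $\mathcal D$.

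Let $\tilde p_i=\mathcal N(\tilde Fm_i,I+\tilde FB_i\tilde F^T)$, and let $\tilde e$ and $q$ be associated with this pair as in Lemma 8. By (21) and Lemma 8(iii),

$$\mathbb E|\log\tilde e-\log\bar\epsilon(M)|\le C\sqrt{\delta_1}\,d+o(d). \tag{22}$$

Decompose a test point as $x=Uu+v$ with $v\perp\mathcal K$. Write its class-$i$ density as
$$p_{i,V}(u)\,\ell_{i,V}(v\mid u)\,\phi(v),$$
where $p_{i,V}$ is the marginal density of $u$. Put $\bar\ell_i=\mathbb E[\ell_{i,V}\mid\mathcal G]$. The rounding gives
$$\log\frac{p_{i,V}(u)}{\tilde p_i(u)}\ge-C\frac dp(1+k+\|u\|^2).$$
For any classifier, $\mathbb E[\epsilon\mid\mathcal G]$ is at least the integral of the minimum of the two prior-weighted posterior predictive densities. Jensen's inequality under $q\otimes\phi$ therefore yields

$$\log\mathbb E[\epsilon\mid\mathcal G]\ge\log\tilde e-\sum_i\mathbb E_{q\otimes\phi}(-\log\bar\ell_i)_+-o(d). \tag{23}$$

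It remains to show that the sum is small.

*Step 2: a bound on Fisher information.* Fix $i$. Given $(V,\mathcal G)$, draw $d$ independent points $x_j=Uu_j+v_j$, with $u_j\sim q$ and $v_j\sim\ell_{i,V}(\cdot\mid u_j)\phi$. Put $\tilde R=P_{\mathcal K}^\perp V$. Then
$$\nabla_v\log\ell_{i,V}(v_j\mid u_j)=\tilde Rg_j,\qquad g_j=K_iV^Tx_j+A_i^{-1}m_i.$$
By Lemma 8(i), the $g_j$ are conditionally independent and uniformly subgaussian. A net argument shows that $g=[g_1,\dots,g_d]$ satisfies $\mathbb E\|g\|^4\le Cd^2$.

We use two standard Gaussian inequalities [18]. If $\ell\phi$ is a probability density, then

$$\mathcal W_2^2(\ell\phi,\phi)\le2\,\mathrm{KL}(\ell\phi\|\phi)\le\int\|\nabla\log\ell\|^2\ell\phi, \tag{24}$$

where $\mathcal W_2$ is the quadratic Wasserstein distance. Since $u_j$ is independent of $V$ given $\mathcal G$, the second inequality gives
$$\mathsf I(V;x_1,\dots,x_d\mid\mathcal G)\le\frac d2\,\mathbb E\|\tilde Rg_1\|^2\le Cd^2=o(pd).$$

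Define the scores
$$y_j=\nabla_v\log\bar\ell_i(v_j\mid u_j)=\mathbb E[\tilde Rg_j\mid\mathcal G,x_j].$$
Let $\mathcal S\subset\mathcal K^\perp$ be their span. Proposition 4 applies to $\mathcal K\oplus\mathcal S$. Together with (21), it gives
$$\mathbb E\|P_{\mathcal S}\tilde R\|_F^2\le2\delta_1d+o(d).$$
Let $\mathcal J_i=\mathbb E\|y_1\|^2$. By conditional expectation and Cauchy–Schwarz,
$$d\,\mathcal J_i=\mathbb E\sum_jy_j^T\tilde Rg_j\le(d\,\mathcal J_i)^{1/2}\big(\mathbb E\,\|P_{\mathcal S}\tilde R\|_F^2\|g\|^2\big)^{1/2}.$$
Since $\|P_{\mathcal S}\tilde R\|_F^2\le d$, another application of Cauchy–Schwarz gives

$$\mathcal J_i\le C\sqrt{\delta_1}\,d+o(d). \tag{25}$$

*Step 3: conclusion.* The function $v\mapsto\log\ell_{i,V}(v\mid u)+C\|v\|^2$ is convex. Mixtures preserve log-convexity, so the same holds for $\bar\ell_i$. Hence
$$-\log\bar\ell_i(v')\le-\log\bar\ell_i(v)+\|\nabla\log\bar\ell_i(v)\|\,\|v-v'\|+C\|v-v'\|^2.$$
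For each $(\mathcal G,u)$, couple $v\sim\bar\ell_i\phi$ and $v'\sim\phi$ optimally. The first term on the right has nonpositive expectation. By (24),
$$\mathbb E\,\mathbb E_{u\sim q}\,\mathrm{KL}(\phi\|\bar\ell_i\phi)\le C\mathcal J_i.$$

For any density $\ell\phi$, we have $\mathbb E_\phi(-\log\ell)_+\le\mathrm{KL}(\phi\|\ell\phi)+\mathbb E_\phi(\ell-1)_+$. Pinsker's inequality bounds the last term by $\mathrm{KL}(\phi\|\ell\phi)^{1/2}$. By (25), the sum in (23) thus has expectation at most $C\delta_1^{1/4}d+o(d)$.

The event $\mathcal E$ belongs to $\mathcal G$, and on it $\log\mathbb E[\epsilon\mid\mathcal G]\le\log\bar\epsilon(M)-\delta d$. Integrating (23) over $\mathcal E$ and using (22), we obtain
$$\delta^2d\le C\delta_1^{1/4}d+o(d).$$
This is false for sufficiently small $\delta_1$. ∎

## Appendix F. Proof of Proposition 5

By the spiked eigenvector theorem [19], the outlying eigenvector attached to $(\lambda,v)$ equals, up to sign,
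$$\sqrt a\,Vv+\sqrt{1-a}\,z+o_P(1),\qquad a=\frac{1-c_i/\lambda^2}{1+c_i/\lambda},$$
where $z$ is a unit vector orthogonal to $V$. The statistics $S_0,S_1,\hat\mu$ are independent, and their laws are invariant under rotations that fix $V$. The vectors $z$ and the normalized noise of $\hat\mu$ are therefore asymptotically orthonormal.

Note that $a/(1-a)$ is the coefficient in (7). The subspace used by the classifier is thus spanned by the columns of $VF+Z+o_P(1)$, where $FF^T=X_{\rm eig}$, $V^TZ=0$ and $Z^TZ\to I$. Its matrix $M_{\mathcal K}$ converges to $F(I+F^TF)^{-1}F^T=M_{\rm eig}$. This proves the lower bound on $\epsilon$.

Since $G_i(X_{\rm eig})\succeq G_i(X^i)=X^i$, Proposition 1(i) gives $X\succeq X_{\rm eig}\succ0$. Hence $\bar\epsilon(M)\le\bar\epsilon(M_{\rm eig})$. In the orthogonal case, (3) splits into scalar equations and $X=X_{\rm eig}$.

Conversely, suppose $X=X_{\rm eig}$. Then the increasing map $G_i$ is constant on the segment from $X^i$ to $X_{\rm eig}$. Its derivative at $X^i$ in this direction vanishes. Since $B_i$ commutes with $I+X^iA_i$, (8) gives $B_i(E+X^{1-i})B_i=0$ for both $i$. This is the stated orthogonality.

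It remains to show that $X\ne X_{\rm eig}$ forces a strict inequality. The channel in Lemma 8 with $F'=M_{\rm eig}^{1/2}M^{-1/2}$ maps the pair for $M$ to the pair for $M_{\rm eig}$. The contraction $F'$ has a right singular vector $y_0$ with singular value less than one. The output laws for the inputs $y$ and $y+sy_0$ are mutually absolutely continuous for every $s$.

If the Bayes errors were equal, the Bayes decision for $M$ would almost surely be a function of the output. It would then be invariant, almost everywhere, under translation by $sy_0$. The log-likelihood ratio is a quadratic polynomial that takes both signs, since the priors are equal and the laws differ. Its sign can be invariant along $y_0$ only if the polynomial itself is constant along $y_0$.

Write $\tilde\Sigma_i=I+M^{1/2}B_iM^{1/2}$. The quadratic part then gives
$$(I-\tilde\Sigma_0^{-1})y_0=(I-\tilde\Sigma_1^{-1})y_0.$$
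The two sides lie in the spaces $M^{1/2}\operatorname{range}B_i$, which intersect trivially. Both sides therefore vanish, and $y_0$ is orthogonal to both spaces. The linear part gives $y_0\perp M^{1/2}m$. The basis assumption now forces $y_0=0$, a contradiction. ∎
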